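# Minimax precision for treatment effects under hidden confounding, with discrete proxies and outcome-free records

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimax squared error for an average treatment effect when the confounder is hidden and two proxies of it are recorded. Treatment and outcome are binary. The covariate has $d$ categories, the treatment proxy has $k_Z\ge2$, and the outcome proxy has $k_W\ge2$. We assume that both bridge functions exist and are bounded by a known constant $B\ge4$. No rank, completeness or proxy-strength condition is imposed.

The data are $n$ complete and $m$ outcome-free records, with $N=n+m$. Put $\varphi_Z=dk_Z/N+(dk_Z/N)^2$, and define $\varphi_W$ likewise. The minimax risk equals

$$
r=\min\Big\{1,\ \frac1n+\sqrt{\frac{\varphi_Z}{n}}+\sqrt{\varphi_Z\varphi_W}\Big\}
$$

up to constants depending on $B$ and a factor of at most $\log^2(e+\min\{dk_Z,dk_W,nr\})$. For bounded proxy alphabets we also determine the logarithm: the risk has exact order

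$$
\min\Big\{1,\ \frac1n+\frac{d}{N\log(e+nd/N)}\Big\}.
$$

For all alphabet sizes, the bounds give a necessary and sufficient budget for risk of order $1/n$.

## 1 Introduction

The source paper [1] determines the value of outcome-free records when a recorded covariate accounts for all confounding. With $d$ cells, $n$ complete records, $N$ records in total and a fixed overlap floor, its minimax risk is of order

$$
\min\Big\{1,\ \frac1n+\Big(\frac{d}{N\log(e+n)}\Big)^2\Big\}. \tag{1}
$$

This paper asks the same question when the confounder is hidden. Proximal inference identifies the effect by solving linear equations whose matrix is the joint table of two proxies. That table is unknown, and it may be large, sparsely observed and nearly singular. It does not involve the outcome, so outcome-free records can be used to learn it.

We assume only that the equations have bounded solutions, called bridges. When both proxies are trivial, this is the overlap restriction of [1]. With nontrivial proxies, three conclusions follow.

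**Weak proxies change the polynomial order of the risk.** For bounded proxy alphabets, the many-cell term is linear in $d/N$ up to a logarithm, whereas it is quadratic in (1). Theorem 2 gives the exact order for all $n,m,d$.

**One proxy can have far more categories than there are records.** Let $D_-\le D_+$ be the two numbers $dk_Z,dk_W$. With complete records alone, Theorem 1 shows that the sample size for root-mean-square error $\delta$ is

$$
\frac{\sqrt{D_-D_+}}{\delta^2}+\frac{D_-^{1/3}D_+^{2/3}}{\delta^{4/3}}, \tag{2}
$$

up to changing $\delta$ by a factor of order $\log(e+D_-)$.

**The two proxies have different costs.** By Theorem 3, as $n\to\infty$, risk of order $1/n$ is attainable exactly when

$$
N\gtrsim ndk_Z+nd\sqrt{k_Zk_W}+n^{2/3}d\,k_Z^{1/3}k_W^{2/3}.
$$

A rich treatment proxy therefore needs more outcome-free records than an equally rich outcome proxy.

Sections 2 and 3 give related work and the experiment. Sections 4–6 state the risk bounds, explain the estimators and derive the budget criteria. Section 7 discusses limitations, and the appendices contain all proofs.

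## 2 Related work

Zeng et al. [2] studied minimax estimation with many discrete confounders, and [1] gives the two-budget risk uniformly in the overlap floor. We adopt the experiment of [1]. We also use its device of encoding the sign of a moment-annihilating measure in the outcomes, so that the two priors give outcome-free records the same law.

Proximal identification is due to Miao, Geng and Tchetgen Tchetgen [3]. Efficiency theory for categorical and general proxies is developed in [4, 5]. The closest upper bound is that of Kallus, Mao and Uehara [6], who analyze minimax estimators of bounded bridges without completeness. Applied to saturated classes, their complexity bound gives squared error of order $D_+/n$. Algorithm 1 uses the same type of criterion, but replaces the larger class by a learned class of dimension at most $D_-$. This improves the bound polynomially when the alphabets are unbalanced.

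Bennett et al. [7] obtain root-$n$ inference under an additional strong-identification condition on the functional. Recent work studies inference near weak identification [8, 9]. We know of no earlier minimax lower bound for the bounded-bridge model with growing alphabets.

Learning the larger class from a separate sample is related to split-sample instrumental variables [10]. The square-root dependence on the larger alphabet parallels the many-instrument threshold of Mikusheva and Sun [11]. Expression (2) is also the sample complexity of testing independence in a $D_-\times D_+$ table [12]. From distribution testing we borrow flattening by pilot counts and the use of heavy symbols to mask light ones [12, 13].

The logarithmic gain belongs to the literature on approximation and moment matching for nonsmooth functionals [14–16]. Algorithm 2 uses smoothed Good–Toulmin weights [17] and the conserved energy of alternating gradient updates [18].

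## 3 Experiment, target, and causal interpretation

A complete record is $(X,A,Z,W,Y)$. Here $X\in[d]$ is the covariate, $A,Y\in\{0,1\}$ are the treatment and outcome, $Z\in[k_Z]$ is the treatment proxy, and $W\in[k_W]$ is the outcome proxy. Throughout,

$$
n,d\ge1,\qquad m\ge0,\qquad k_Z,k_W\ge2,\qquad N=n+m.
$$

The bound $B\ge4$ is fixed and known. Constants in $\lesssim$ and $\asymp$ depend only on $B$ unless stated otherwise.

**Assumption 1 (Bounded bridges).** For $a=0,1$ there are functions $h_a(x,w)$ and $q_a(x,z)$, bounded in absolute value by $B$, such that

$$
E\big[1\{A=a\}\{Y-h_a(X,W)\}\mid X,Z\big]=0,\qquad
E\big[1\{A=a\}q_a(X,Z)\mid X,W\big]=1 .
$$

**Assumption 2 (Two-channel sampling).** We observe $n$ independent complete records from $P$. Independently, we observe $m$ independent records from its $(X,A,Z,W)$ marginal.

**Definition 1 (Model and target).** Let $\mathcal M$ contain all laws satisfying Assumption 1. Put $\psi_a=Eh_a(X,W)$ and $\tau(P)=\psi_1-\psi_0$.

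The bridges need not be unique, and cell probabilities may be arbitrarily small.

**Definition 2 (Causal subclass).** A law belongs to $\mathcal M^c$ if it extends to variables $(U,Y_0,Y_1)$ with $Y=Y_A$ and $(Y_0,Y_1,W)\perp(A,Z)\mid(U,X)$, and there are bridges bounded by $B$ with

$$
E[Y_a-h_a(X,W)\mid U,X]=0,\qquad E[1\{A=a\}q_a(X,Z)\mid U,X]=1 .
$$

Lemma 1 shows that $\tau$ is well defined, that $\mathcal M^c\subset\mathcal M$, and that $\tau=E[Y_1-Y_0]$ on $\mathcal M^c$.

**Definition 3 (Minimax risks).** Let $R=\inf_{\hat\tau}\sup_{P\in\mathcal M}E(\hat\tau-\tau(P))^2$, where the infimum includes randomized rules. Define $R^c$ in the same way over $\mathcal M^c$.

We prove upper bounds over $\mathcal M$ and lower bounds within $\mathcal M^c$.

## 4 Minimax precision with two budgets and two proxies

**Definition 4 (Numerical rate).** Put $D_Z=dk_Z$ and $D_W=dk_W$, with minimum $D_-$ and maximum $D_+$. For each of these four subscripts, let $\varphi=D/N+(D/N)^2$. Define

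$$
r=\min\Big\{1,\frac1n+\sqrt{\frac{\varphi_Z}n}+\sqrt{\varphi_Z\varphi_W}\Big\},\qquad
\ell=\log\big(e+\min\{D_-,nr\}\big).
$$

Both of our estimators reserve $n_0=\lceil n/2\rceil$ complete records. They learn weights $\hat q_0,\hat q_1$ from the other records without using outcomes, and compute

$$
\hat\psi_a=\frac1{n_0}\sum_{i\le n_0}1\{A_i=a\}\,\hat q_a(X_i,Z_i)\,Y_i .
$$

The output is $\hat\psi_1-\hat\psi_0$, clipped to $[-2B,2B]$.

The other records are cut into consecutive pools with independent Poisson lengths whose means total $N/24$. The output is zero if $n=1$ or if the lengths total more than $N/3$. Otherwise enough records are available.

**Algorithm 1 (Compressed balancing).** Let $I$ be whichever of $(X,Z)$ and $(X,W)$ has the smaller alphabet, taking $I=(X,Z)$ in a tie. Let $J$ be the other.

1. Set $t=N/72$, and output zero if $D_->t$. Otherwise form three pools of mean length $t$, and set
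$$
u=\frac{D_-}t,\qquad v=\min\Big\{1,\frac{D_+}t\Big\},\qquad
u_*=u+\frac{1\{J=(X,Z)\}}n,
$$
$$
\Omega=5\max\{1,D_+/t\}^{1/2},\qquad \Lambda=8\max\{1,(v/u_*)^{1/4}\},\qquad Q=B\Omega\Lambda .
$$

2. Let $K_j$ count $J=j$ in the first pool. Put $w_j=K_j/t+1/(tv)$ and $\|\gamma\|_w^2=\sum_jw_j\gamma(j)^2$.

3. For arm $a$, let $t\hat M_{ij}$ count $(A,I,J)=(a,i,j)$ in the second pool. With $\mathcal F=[-1,1]^{D_-}$, define
$$
\gamma_f(j)=\frac{(\hat M^\top f)_j}{w_j},\qquad
\mathcal G=\big\{Qv^{-1/2}\gamma_f:\ f\in\mathcal F,\ \|\gamma_f\|_w^2\le v\big\}.
$$

4. Let functions of $I$ range over $B\mathcal F$ and functions of $J$ range over $\mathcal G$. Choose
$$
\hat q_a\in\arg\min_q\max_h\Big|\frac1t\sum_{\text{third pool}}\big(1\{A=a\}q(X,Z)-1\big)h(X,W)\Big| .
$$

The last step is a convex program.

**Theorem 1 (Risk for arbitrary alphabets).** Under Assumptions 1 and 2, for all indices in Section 3,

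$$
\frac r{\ell^2}\ \lesssim\ R^c\ \le\ R\ \lesssim\ r ,
$$

and Algorithm 1 attains the upper bound. In addition, $R^c\gtrsim\min\{1,n^{-1}+\sqrt{\varphi_Z/n}\}$.

The bounds match up to constants whenever $D_-$ or $nr$ is bounded. The next theorem shows that a logarithmic correction to $r$ does occur.

**Theorem 2 (Exact order for bounded proxy alphabets).** Fix $k\ge2$ and suppose $2\le k_Z,k_W\le k$. Under Assumptions 1 and 2, for all $n,m,d$,

$$
R^c\asymp R\asymp\min\Big\{1,\ \frac1n+\frac d{N\log(e+nd/N)}\Big\},
$$

with constants depending only on $B$ and $k$. Algorithm 2 attains this order.

## 5 The attaining estimators

Suppose the proxies have correlation $\sigma$ in some direction. Solving the bridge equations in that direction requires division by $\sigma$. Because the bridges are bounded, however, the direction can shift the target by only $O(|\sigma|)$. The risk is thus governed by the weakest correlations that the data can exploit.

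Algorithm 1 uses the fact that a function of $J$ enters the balancing equations through only $D_-$ linear combinations. The second pool supplies a space of that dimension containing an approximate bridge. The price is a larger norm $Q$. When $J=(X,Z)$, this norm multiplies the outcome noise, which produces the term $\sqrt{\varphi_Z/n}$.

Algorithm 2 instead runs a linear recursion on fresh pools. After $T$ steps its bias is of order $1/T$, while its variance may grow like $\exp(CT^2d/N)$. Averaging over the complete records pays for that growth.

**Algorithm 2 (Alternating correction).**

1. Put $T=\lfloor\{c_0(N/d)\log(e+nd/N)\}^{1/2}\rfloor$, where $c_0=c_0(B,k)>0$ is small. Output zero if $T=0$. Otherwise form $2T$ pools of mean length $N/(48T)$.

2. With $g=Td/N$, define
$$
w(K)=\begin{cases}gK/(1+gK),&g<1,\\[2pt] \tfrac12\{1-(-g)^K/K!\},&g\ge1 .\end{cases}
$$

3. Fix an arm $a$ and a cell $x$. In a pool having $K$ records in that cell, let $\hat M$ be $w(K)/K$ times the $k_Z\times k_W$ table of counts with $A=a$. Let $\hat b$ be $w(K)/K$ times the vector of counts of $W$ over both arms. Both are zero if $K=0$.

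4. Start from $y^{(0)}=0$ and $q^{(0)}=0$. For $i=1,\dots,T$, use a fresh pool for each of the updates
$$
y^{(i)}=y^{(i-1)}+\hat b-\hat M^\top q^{(i-1)},\qquad q^{(i)}=q^{(i-1)}+\hat My^{(i)} .
$$

5. Set $\hat q_a(x,\cdot)=T^{-1}\sum_{i=0}^{T-1}q^{(i)}$.

## 6 Consistency and the value of outcome-free records

**Theorem 3 (Resource criteria).** Consider any sequence of experiments with fixed $B\ge4$ and $n\to\infty$. The following statements hold for both $R$ and $R^c$.

1. The risk is $O(1/n)$ if and only if
$$
nD_Z+n\sqrt{D_ZD_W}+D_Z^{1/3}(nD_W)^{2/3}=O(N).
$$
For $m=0$, this holds if and only if $d,k_Z,k_W$ are all bounded.

2. If $k_Z$ and $k_W$ are bounded, the risk tends to zero if and only if $d=o(N\log n)$.

For bounded proxies, the consistency threshold is therefore the same as in (1). The budget for parametric precision is much larger.

### 6.1 Three illustrative sequences

1. **Many covariate cells.** Take binary proxies and $d\asymp\sqrt n$. With $m=0$ the risk is of order $1/(\sqrt n\log n)$, whereas (1) gives $1/n$. Restoring order $1/n$ requires $N\gtrsim n^{3/2}$, and this suffices.

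2. **A rich outcome proxy.** Take $d=1$, $k_Z=2$ and $k_W=n$. With $m=0$ the risk is of order $n^{-1/2}$, although the bound $D_+/n$ does not vanish. Order $1/n$ holds exactly when $N\gtrsim n^{3/2}$.

3. **A rich treatment proxy.** Exchange the two alphabet sizes. The supervised risk keeps the same order, but order $1/n$ now holds exactly when $N\gtrsim n^2$.

## 7 Discussion and limitations

The many-cell term in (1) comes from cells with few records. In the proximal model, equally likely and well-populated cells can already be difficult, because the proxies may be weakly correlated within each cell. Outcome-free records help by resolving those correlations.

### 7.1 Limitations and future work

Theorem 1 leaves a gap of at most $\ell^2$ when a proxy alphabet, $D_-$ and $nr$ all grow. Unlike the constants in [1], ours are not uniform in the bound $B$, which plays the role of inverse overlap. The tuning constants are chosen for the proofs. A lower bound on proxy strength would define a smaller model and may permit faster rates. We do not treat confidence intervals or continuous variables.

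# Appendices

Auxiliary notation is local to each subsection.

## A Causal interpretation and elementary laws

The first lemma is standard [5, 6].

**Lemma 1 (Identification).** The target does not depend on the choice of bridges. Moreover, $\mathcal M^c\subset\mathcal M$, and $\tau=E[Y_1-Y_0]$ on $\mathcal M^c$.

*Proof.* Any pair of bridges satisfies $Eh_a=E[1\{A=a\}q_ah_a]=E[1\{A=a\}q_aY]$, which proves the first claim. On $\mathcal M^c$, conditioning on $(U,X)$ gives, for all functions $f$,

$$
E[1\{A=a\}f(X,Z)(Y_a-h_a)]=0,\qquad E[(1\{A=a\}q_a-1)f(X,W)]=0 .
$$

These are the equations of Assumption 1. Finally, $Eh_a=EY_a$. ∎

Write $s=2A-1$ and $y=2Y-1$. Encode binary proxies $Z,W$ by signs $\zeta,\omega$, and take densities relative to independent fair signs. Call $(\sigma,\xi,\eta)$ *admissible* if $0<|\sigma|\le1/16$ and $|\xi|,|\eta|\le|\sigma|$.

**Lemma 2 (Active and null laws).** For admissible parameters, the densities

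$$
1+\sigma\zeta\omega+\eta s\omega+\xi\zeta y1\{s=1\}\quad\text{(active)},\qquad 1+\eta\omega\quad\text{(null)}
$$

satisfy Definition 2 with the same bridges,

$$
h_0=\tfrac12,\qquad h_1=\tfrac12\Big\{1+\frac\xi\sigma(\omega-\eta)\Big\},\qquad q_a=2\Big\{1-(2a-1)\frac\eta\sigma\zeta\Big\}.
$$

These are bounded by 4. The two effects are $-\xi\eta/(2\sigma)$ and $0$.

*Proof.* Put $\beta=|\sigma|^{1/2}$, $\beta'=\sigma/\beta$, $\gamma=\eta/\beta'$ and $\gamma'=\xi/\beta$. All four are at most $1/4$ in absolute value. Let $U$ and $y_0$ be independent fair signs. Given $U$, draw $(s,\zeta)$ and $(\omega,y_1)$ independently, with the positive densities

$$
1+U(\beta\zeta+\gamma s),\qquad 1+U(\beta'\omega+\gamma'y_1)-\gamma\gamma'y_1 .
$$

Set $Y_a=(1+y_a)/2$. Averaging over $U$ gives the active density. Also,

$$
E[Y_1\mid U]=\tfrac12(1+U\gamma'-\gamma\gamma')=E[h_1\mid U],\qquad E[1\{A=a\}q_a\mid U]=1 .
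$$

The effect is $-\gamma\gamma'/2=-\xi\eta/(2\sigma)$.

For the null law, take $U$ constant and all other signs independent, with $E\omega=\eta$ and the rest fair. ∎

A mixture of these laws, placed on pairs of proxy symbols within covariate cells, lies in $\mathcal M^c$ if the bridge values agree on shared categories. To see this, include the index of the mixture component in $U$.

## B Estimator risk bounds

A Chernoff bound gives $\Pr\{\mathrm{Poi}(N/24)>N/3\}\le e^{-N/3}$. We may therefore analyze untruncated independent Poisson pools, at an additive cost $O(1/N)$. Clipping cannot increase the loss, since $|\tau|\le2B$. The case $n=1$ is trivial.

Fix an arm $a$ and define the imbalance

$$
\mathcal B(q,h)=E[(1\{A=a\}q-1)h]=E[1\{A=a\}(q-q_a)h].
$$

Assumption 1 gives $E[1\{A=a\}qY]-\psi_a=\mathcal B(q,h_a)$. Since $\hat q_a$ is independent of the reserved records,

$$
E(\hat\psi_a-\psi_a)^2\le E\,\mathcal B(\hat q_a,h_a)^2+\frac2nE\,\hat q_a(X,Z)^2 . \tag{3}
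$$

### B.1 Compressed balancing

Let $p_j=P(J=j)$, $\|\gamma\|_p^2=\sum_jp_j\gamma(j)^2$ and $M_{ij}=P(A=a,I=i,J=j)$.

**Lemma 3 (Deviation of a Poisson table).** Let $t\hat M$ have independent Poisson entries with means $tM$. Let $\Phi$ be a fixed matrix with rows $\Phi_j$, and put $\Gamma=\{\Phi\theta:\|\theta\|_2\le1\}$. Then

$$
E\sup_{f\in\mathcal F,\,\gamma\in\Gamma}|f^\top(\hat M-M)\gamma|^2\lesssim\frac1t\Big(D_-\sup_{\gamma\in\Gamma}\|\gamma\|_p^2+\sum_jp_j\|\Phi_j\|_2^2\Big).
$$

In particular, the bound is $O(u)$ for the $\|\cdot\|_p$ unit ball of a fixed subspace of dimension at most $D_-$. Both statements also hold for the table that counts both arms.

*Proof.* The vectors $V_i=\sum_j(\hat M-M)_{ij}\Phi_j$ are independent and centered. The supremum of the absolute value is $\sup_{\|\theta\|_2\le1}\sum_i|\langle V_i,\theta\rangle|$. By Cauchy–Schwarz,

$$
\sum_iE|\langle V_i,\theta\rangle|\le(D_-\|\Phi\theta\|_p^2/t)^{1/2}.
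$$

Apply symmetrization and the contraction principle [19, Lemma 6.3 and Theorem 4.12] to the 1-Lipschitz map $|\cdot|$. With Rademacher signs $\epsilon_i$, they bound the $L^2$ norm of the centered supremum by

$$
4\Big(E\Big\|\sum_i\epsilon_iV_i\Big\|_2^2\Big)^{1/2}\le4\Big(\frac1t\sum_jp_j\|\Phi_j\|_2^2\Big)^{1/2}.
$$

For a subspace, take the columns of $\Phi$ orthonormal in $L^2(p)$. The proof used only that the column sums of $M$ are at most $p_j$. ∎

**Lemma 4 (Compression).** Suppose $D_-\le t$, and fix a function $g$ of $J$ with $|g|\le B$. Put

$$
\Delta=\min_{\gamma\in\mathcal G}\|M(g-\gamma)\|_1,\qquad \bar Q=\sup_{\gamma\in\mathcal G}\|\gamma\|_p,\qquad \mathcal E=\Big\{\sum_jK_j\le24t\Big\}.
$$

Then $E\bar Q^2\lesssim Q^2$ and $E[\Delta^21_{\mathcal E}]\lesssim\Omega^2(\sqrt{uv}+v/\Lambda^2)$.

*Proof.* Note that $u\le v\le1$. Put $\bar\gamma_f(j)=(M^\top f)_j/w_j$.

1. *Underestimated categories.* Call $j$ bad if $p_j>2w_j$. This implies $K_j<tp_j/2$, so it has probability at most $e^{-tp_j/8}$. Let $\hat p_j=\sum_i\hat M_{ij}$ and
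$$
\beta^2=\sum_{j\text{ bad}}p_j(\hat p_j+p_j)^2/w_j^2 .
$$
Independence of the pools and $w_j\ge1/(tv)$ give
$$
E\beta^2\le v^2\sum_jp_je^{-tp_j/8}\{4(tp_j)^2+tp_j\}\lesssim v^2 .
$$
For $f\in\mathcal F$ we have $|\gamma_f(j)|+|\bar\gamma_f(j)|\le(\hat p_j+p_j)/w_j$. Hence both functions satisfy
$$
\|\cdot\|_p\le\sqrt2\,\|\cdot\|_w+\beta. \tag{4}
$$
Thus $\bar Q\le Q(\sqrt2+\beta/\sqrt v)$, which proves the first claim.

2. *Two uniform deviations.* Condition on the first pool. Let $\nu=\sup_{f\in\mathcal F}\|\gamma_f-\bar\gamma_f\|_w$. Bad categories contribute at most $\beta$ to $\nu$. On the others, apply Lemma 3 with $\Phi=\mathrm{diag}(w_j^{-1/2})$, using $p_j/w_j\le2$ and $\sum_jp_j/w_j\le tv$. This gives $E\nu^2\lesssim v$.

   Let $\delta$ be the supremum in Lemma 3 for the $\|\cdot\|_p$ unit ball of $\mathrm{span}\{\bar\gamma_f\}$. Then $E\delta^2\lesssim u$, and $\chi=\delta^2+\delta\beta$ satisfies $E\chi\lesssim\sqrt{uv}$. Writing $x=\|\bar\gamma_f\|_w$ and using (4),
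$$
f^\top M\gamma_f=x^2+f^\top(\hat M-M)\bar\gamma_f\ge x^2-\delta(\sqrt2x+\beta)\ge x^2/2-\chi . \tag{5}
$$

3. *Duality.* The sets $\mathcal F$ and $\mathcal G$ are compact and convex. By the minimax theorem,
$$
\Delta=\max_{f\in\mathcal F}V(f),\qquad V(f)=f^\top Mg-\max_{\gamma\in\mathcal G}f^\top M\gamma .
$$
On $\mathcal E$ we have $\sum_jw_j\le\Omega^2$, so $f^\top Mg\le B\Omega x$. If $x^2\le4\chi$, the choice $\gamma=0$ gives $V(f)\le2B\Omega\sqrt\chi$.

   Otherwise put $\bar\nu=\nu+\sqrt v$. The function $Q\gamma_f/(x+\bar\nu)$ belongs to $\mathcal G$, so (5) gives
$$
V(f)\le B\Omega\Big\{x-\frac{\Lambda x^2}{4(x+\bar\nu)}\Big\}.
$$
Since $\Lambda\ge8$, this is nonpositive for $x\ge\bar\nu$. For $x<\bar\nu$ it is at most $2B\Omega\bar\nu/\Lambda$. Therefore $\Delta\le2B\Omega(\sqrt\chi+\bar\nu/\Lambda)$ on $\mathcal E$. Square and take expectations. ∎

**Proposition 1.** Algorithm 1 has risk $O(r)$ uniformly over $\mathcal M$.

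*Proof.* If $D_->t$, then $r\gtrsim1$ and there is nothing to prove. Otherwise let $\varepsilon$ be the supremum, over the two classes in step 4, of the absolute difference between the empirical imbalance and $\mathcal B$. Condition on the first two pools and apply Lemma 3 to $\mathrm{span}(\mathcal G)$ and to the constant functions. This gives

$$
E\varepsilon^2\lesssim(1+E\bar Q^2)u\lesssim Q^2u .
$$

Let $g$ be the true bridge that is a function of $J$.

- If $J=(X,Z)$, some $q\in\mathcal G$ has imbalance at most $B\Delta$ against all of $B\mathcal F$, and this class contains $h_a$.
- If $J=(X,W)$, then $q_a$ is feasible, so $|\mathcal B(\hat q_a,h)|\le2\varepsilon$ for all $h\in\mathcal G$. Replacing $h_a$ by its best approximation in $\mathcal G$ changes the imbalance by at most $2B\Delta$.

In both cases $|\mathcal B(\hat q_a,h_a)|\le2\varepsilon+2B\Delta$. The event $\mathcal E$ holds unless the pools overflow. By (3) and Lemma 4, the risk is at most a constant times

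$$
\frac1n+\Omega^2\Big(\sqrt{uv}+\frac v{\Lambda^2}+\Lambda^2u_*\Big)\lesssim\frac1n+\Omega^2\big(\sqrt{vu_*}+u_*\big).
$$

If $v=1$, then $u_*\lesssim\sqrt{vu_*}$. If $v<1$, then $\Omega=5$ and $u_*\le\sqrt{vu_*}+1/n$. Since $\Omega^4v\asymp\varphi_+$, the risk is $O(1/n+\sqrt{\varphi_+u_*})$. Together with bounded loss, this is $O(r)$. ∎

### B.2 Alternating correction

Constants in this subsection may also depend on $k$.

**Lemma 5 (Count weights).** Let $K\sim\mathrm{Poi}(s)$ with $s>0$. Put $\bar w=Ew(K)$ and $\varepsilon=\mathrm{Var}\,w(K)+E[w(K)^2/K;K\ge1]$. Then

$$
\min\{1,gs\}\lesssim\bar w\le1,\qquad \varepsilon\lesssim e^{4g}\min\{1,gs\}^2/s\le ge^{4g}.
$$

*Proof.* Suppose first that $g<1$. The identity $E[KF(K)]=sEF(K+1)$ and Jensen's inequality give $\bar w\ge gs/(1+g+gs)$. The same identity and the Poisson Poincaré inequality $\mathrm{Var}\,F(K)\le sE\{F(K+1)-F(K)\}^2$ give

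$$
\varepsilon\le2s\,E(g^{-1}+1+K)^{-2}\le2s\min\{g^2,s^{-2}\}.
$$

For $g\ge1$ we have $\bar w=\{1-e^{-s}J_0(2\sqrt{gs})\}/2$, where $J_0$ is the Bessel function. The bounds on $\bar w$ follow from $|J_0|\le1$ and $1-J_0(x)\gtrsim\min\{1,x^2\}$.

Since $w(0)=0$ and $|w|\le e^g$, we have $E[w^2/K;K\ge1]\le e^{2g}\min\{s,2/s\}$ and $\mathrm{Var}\,w\le e^{2g}s$. Finally, $g^K/K!\le e^{2g}2^{-K}$ gives $\mathrm{Var}\,w\le e^{4g}e^{-3s/4}$. ∎

**Proposition 2.** Algorithm 2 attains the upper bound in Theorem 2.

*Proof.* If $T=0$, the claimed rate is of constant order. Otherwise fix a cell with probability $p_x>0$, so that $s=Np_x/(48T)$.

1. *One step.* Let $M$ and $b$ be the conditional population versions of the table and vector in step 3. Then $M^\top q_a=b$ and $\|M\|_{\mathrm{op}}\le1$. The estimates have means $\bar wM$ and $\bar wb$, and each has total variance at most $\varepsilon$.

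   Put $z^{(i)}=q^{(i)}-q_a$ and $S_i=(y^{(i)},z^{(i)})$. Then $S_i=\mathcal AS_{i-1}+e_i$, where $\mathcal A$ is the map
$$
y'=y-\bar wM^\top z,\qquad z'=z+\bar wMy' .
$$
The $e_i$ are martingale differences with $E|e_i|^2\lesssim(\varepsilon+\varepsilon^2)(1+E|S_{i-1}|^2)$.

2. *Conservation.* Direct substitution shows that $\mathcal A$ preserves
$$
\|(y,z)\|_*^2=|y|^2+|z|^2-\bar w\,z^\top My .
$$
This quadratic form lies between $1/2$ and $3/2$ times the squared Euclidean norm. Hence $|ES_T|\lesssim1$.

   By Lemma 5, each step multiplies $1+E\|S_i\|_*^2$ by at most $e^{Cg}$. Also $\varepsilon+\varepsilon^2\lesssim e^{Cg}\bar w^2/s$. Orthogonality of the martingale differences now gives
$$
E|S_T-ES_T|^2\lesssim\sum_{i\le T}E|e_i|^2\lesssim e^{CgT}\,T\bar w^2/s .
$$

3. *Telescoping.* Let $e_i^y$ be the first component of $e_i$. Summing the updates of $y$ gives
$$
\bar wT\,M^\top(\hat q_a-q_a)=\sum_{i\le T}e_i^y-y^{(T)} .
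$$
The cell imbalance $H_x=h_a^\top M^\top(\hat q_a-q_a)$ therefore satisfies
$$
|EH_x|\lesssim\frac1{\bar wT}\lesssim\frac1T+\frac1{gNp_x},\qquad \mathrm{Var}\,H_x\lesssim\frac{e^{CgT}}{Np_x}.
$$

4. *Summation.* The cells are independent, and $\mathcal B(\hat q_a,h_a)=\sum_xp_xH_x$. Also $E\hat q_a^2\lesssim e^{CgT}$. Using (3) and $g=Td/N$, the risk is at most a constant times
$$
T^{-2}+n^{-1}\exp(CT^2d/N).
$$
Take $c_0\le1/(2C)$, so that the exponential is at most $(e+nd/N)^{1/2}$. The result follows from $(e+x)^{1/2}\lesssim1+x/\log(e+x)$. ∎

## C Testing and approximation lower bounds

### C.1 Reduction to testing

Put $t=100(n+N)$ and $p=n/(n+N)$. Given a law $P$ and a mass $Q\ge1$, the *Poisson experiment* observes a Poisson process of records with intensity $tQP$. Each outcome is revealed independently with probability $p$.

**Lemma 6.** Let $\Pi_+,\Pi_-$ be priors on pairs $(P,Q)$ with $P\in\mathcal M^c$ and $Q\ge1$. Suppose $\Pi_\pm\{\pm\tau(P)\ge\delta\}\ge7/8$, and that the two mixture laws of the Poisson experiment have total variation distance at most $1/2$. Then $R^c\ge\delta^2/100$.

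*Proof.* By Chebyshev's inequality, the experiment contains at least $n$ complete and $N$ outcome-free records with probability at least $0.97$. Given the counts, the records are independent draws from $P$ or its marginal.

Suppose a rule had maximal risk below $\delta^2/100$. Apply it to $n$ and $m$ of these records, and test by its sign. Each error probability is at most $1/8+0.03+0.01<1/4$. This contradicts the bound on total variation. ∎

### C.2 An approximation certificate

**Lemma 7.** There are numerical constants $0<c_1\le1\le C_1$ with the following property. For integers $1\le j\le k$, there is a finitely supported signed measure $\mu$ of total variation one such that:

- its support lies in $\{0\le z\le C_1k^2/j^2,\ |z-1|\ge c_1/j\}$;
- it annihilates polynomials of degree at most $k$;
- $\int(z-1)^{-1}d\mu\ge c_1j$ and $\int z\,d|\mu|\le C_1$.

*Proof.* Put $\nu=9k$, and let $T_\nu$ be the Chebyshev polynomial. Its zeros are $x_i=\cos\theta_i$, with $\theta_i=(i-\frac12)\pi/\nu$ for $1\le i\le\nu$. Let $\theta_0=j\pi/\nu$ and $x_0=\cos\theta_0$, so that $|T_\nu(x_0)|=1$. Define

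$$
D(\theta)=\frac{\sin((k+\frac12)\theta)}{(2k+1)\sin(\theta/2)},\qquad F(\cos\theta)=D(\theta-\theta_0)^6+D(\theta+\theta_0)^6 .
$$

Then $F$ is a polynomial of degree at most $6k$, with $F(x_0)\ge1$ and $0\le F(x_i)\lesssim|i-j-\frac12|^{-6}$.

Place weight $a_i=F(x_i)/T_\nu'(x_i)$ at $z_i=(1-x_i)/(1-x_0)$. Since $7k\le\nu-2$, Lagrange interpolation shows that these weights annihilate polynomials of degree at most $k$. The partial fraction expansion of $F/T_\nu$ at $x_0$ gives

$$
\Big|\sum_i\frac{a_i}{z_i-1}\Big|=(1-x_0)F(x_0)\asymp\frac{j^2}{\nu^2}. \tag{6}
$$

We have $z_i\asymp i^2/j^2$, and the cosine difference formula gives $|z_i-1|\gtrsim1/j$. Since $|T_\nu'(x_i)|=\nu/\sin\theta_i$,

$$
\sum_i|a_i|(1+z_i)\lesssim\frac1{\nu^2}\sum_i\frac{i(1+i^2/j^2)}{|i-j-\frac12|^6}\lesssim\frac j{\nu^2}.
$$

Conversely, (6) and the gap bound imply $\sum_i|a_i|\gtrsim j/\nu^2$. Normalize the weights, and change their common sign if necessary. ∎

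### C.3 Random columns and masking

Group the symbols of each proxy into pairs labelled $\pm1$, and designate one proxy as *randomized*. A *column* is a covariate cell together with one pair of that proxy. Each column is assigned a pair of the other proxy in the same cell.

Fix $\eta=\alpha>0$ and an intensity $\lambda$. Given $\theta=(\sigma,\xi)$, draw the columns independently as follows.

- With probability $\pi=\min\{\lambda,1\}/40$, use the null law of Lemma 2 at intensity $\max\{\lambda,1\}$.
- Otherwise use the active law at intensity $\lambda$, multiplying the label of the randomized proxy by a fair sign $v$ drawn once for the column.

Columns that share a pair of the other proxy receive the same $\theta$. For admissible parameters, the normalized mixture then lies in $\mathcal M^c$. We always take $\lambda$ to be $t$ divided by the number of columns. The total mass therefore satisfies $Q\ge1$ and $\Pr(Q>2)\le1/40$.

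Replace each unrevealed $y$ by an independent fair sign. Let $\iota$ indicate that the outcome is revealed and $s=1$, and put $f_0=1+\alpha\omega$. An active column has mark density $f_0+c+v\phi$, where:

| Randomized proxy | $c$ | $\phi$ |
|---|---|---|
| $Z$ | $\alpha(s-1)\omega$ | $\sigma\zeta\omega+\xi\zeta y\iota$ |
| $W$ | $\xi\zeta y\iota-\alpha\omega$ | $\sigma\zeta\omega+\alpha s\omega$ |

Use the inner product $\langle g,g'\rangle=E[g\overline{g'}/f_0]$, under fair signs and an independent Bernoulli$(p)$ revealing indicator. In each row, $c$ and the two summands of $\phi$ are mutually orthogonal.

For a mean-zero $g$, let $L_g$ be the product of $1+g/f_0$ over the observed points. Let $E_0$ and $\|\cdot\|_0$ refer to the Poisson process of intensity $\lambda f_0$. Its generating functional gives

$$
E_0[L_g\overline{L_{g'}}]=e^{\lambda\langle g,g'\rangle}.
$$

The averaged active likelihood is $\Lambda_\theta=(L_{c+\phi}+L_{c-\phi})/2$, and hence

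$$
\|\Lambda_\theta-L_c\|_0^2=e^{\lambda|c|^2}\{\cosh(\lambda|\phi|^2)-1\}. \tag{7}
$$

The difference $\Lambda_\theta-L_c$ vanishes when the number $K$ of points is at most one.

Let $\nu_\theta$ be the law of the data in one column. The formulas extend it to a complex measure of mass one for complex $\theta$. For an admissible $\theta_0$,

$$
\chi^2(\theta,\theta_0):=\int\Big|\frac{d\nu_\theta}{d\nu_{\theta_0}}-1\Big|^2d\nu_{\theta_0}
\le40e\,E_0\Big[|\Lambda_\theta-\Lambda_{\theta_0}|^2\min\{\lambda,1\}^{K-1}\Big]. \tag{8}
$$

Indeed, the null components cancel in the numerator, and $\nu_{\theta_0}$ dominates $\pi$ times the null process. When $\lambda<1$, the likelihood ratio between intensities $\lambda f_0$ and $f_0$ is $\lambda^Ke^{1-\lambda}$.

**Lemma 8 (Bounds without logarithms).**

$$
R^c\gtrsim\min\Big\{1,\ \frac1n+\sqrt{\frac{\varphi_Z}n}+\sqrt{\frac{\varphi_W}N}\Big\}.
$$

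*Proof.* For the first term, take treatment and proxies independent and fair, with $Y_0\sim\mathrm{Bernoulli}(1/2)$ and $Y_1\sim\mathrm{Bernoulli}(1/2\pm c/\sqrt n)$ independent of them. The Poisson experiments have Kullback–Leibler divergence $O(c^2)$, so Lemma 6 applies for small $c$.

Now randomize one proxy and use all its columns. Write $D$ and $\varphi$ for the quantities of that proxy, so that $\lambda\asymp N/D$. Put $n'=n$ if it is $Z$, and $n'=N$ if it is $W$. If $D/N<1/n'$, the corresponding term is $O(1/n)$. Otherwise take

$$
\alpha^2=c\min\{1,\sqrt{\varphi/n'}\},
$$

with $c$ small enough that $\alpha\le1/16$ and $\lambda\alpha^2\le1$.

Under $\Pi_\pm$, give every column the parameter $\theta_\pm=(\mp\alpha,\alpha)$. At least half of the columns are active with probability at least $19/20$. Thus $\pm\tau\ge\alpha/8$ with probability at least $7/8$.

Let $\phi_1,\phi_2$ be the two summands of $\phi$. Then $|\phi_1|^2\lesssim\alpha^2$ and $|\phi_2|^2\lesssim\alpha^2n'/N$. The generating functional gives

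$$
\|\Lambda_{\theta_+}-\Lambda_{\theta_-}\|_0^2=4e^{\lambda|c|^2}\sinh(\lambda|\phi_1|^2)\sinh(\lambda|\phi_2|^2).
$$

This difference vanishes for $K\le1$. By (8), the column divergences sum to at most a constant times

$$
D\min\{\lambda,1\}\lambda^2\alpha^4n'/N\asymp n'\alpha^4/\varphi\le c^2 .
$$

Tensorization of $1+\chi^2$ and Lemma 6 complete the proof. ∎

A *block* is a set of $J$ columns sharing one pair of the other proxy. Different blocks use disjoint categories.

**Lemma 9 (Many blocks).** There is a numerical $G_0$ with the following property. Suppose the alphabets accommodate $G\ge G_0$ blocks of $J$ columns, and put $\lambda=t/(GJ)$. If $0<\rho\le1/8$ and $L\ge1$ satisfy

$$
J\min\{\lambda\rho^2,\lambda^2\rho^4,\lambda^3\rho^4\}\le L,\qquad \min\{G,n\rho^2/L^2\}\le e^L,
$$

then $R^c\gtrsim\rho^2/L^2$.

*Proof.*

1. *Priors.* Apply Lemma 7 with $j=k=\lceil C_3L\rceil$, where $C_3\ge1$ is chosen below. Push $\mu$ forward by $\sigma=\rho(z-1)/(2C_1)$, and put $\alpha=c_1\rho/(2C_1k)$. Then $\alpha\le\rho/L$, the support lies in $\{\alpha\le|\sigma|\le\rho/2\}$, and $\int(\alpha/\sigma)\,d\mu\ge c_1^2$.

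   Draw the blocks independently. With probability $1/2$, use $\theta=(\alpha,0)$. Otherwise draw $\sigma\sim|\mu|$, and under $\Pi_\pm$ set $\xi=\mp\alpha\,\mathrm{sgn}\,\mu(\sigma)$.

2. *Separation.* By Lemma 2, $\pm\tau$ equals $\alpha/(2Q)$ times an average of $G$ independent variables. Each lies in $[-1,1]$ and has mean at least $c_1^2/4$. For large numerical $G_0$, Chebyshev's inequality gives $\pm\tau\gtrsim\alpha$ with probability at least $7/8$.

3. *A bound for complex parameters.* Put $x=\lambda\rho^2$ and $\xi_*^2=1/(p\lambda J)=G/(100n)$. Let $\theta_0=(\alpha,\xi_0)$ with $\xi_0\in\{0,\pm\alpha\}$, and consider complex $\theta$ with $|\sigma|\le\rho$ and $|\xi-\xi_0|\le\xi_*$.

   The hypotheses imply $x\le L$, and hence $\lambda\alpha^2\le1$. Writing $c^0$ for the value of $c$ at $\theta_0$,
$$
\lambda|c|^2\lesssim1,\qquad \lambda|c-c^0|^2\lesssim1/J,\qquad \lambda|\phi|^2\lesssim x+1/J .
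$$
Expanding the exponential in the generating functional gives $\|L_c-L_{c^0}\|_0^2\lesssim\lambda|c-c^0|^2$. By (7) and (8),
$$
\chi^2(\theta,\theta_0)\lesssim J^{-1}+\min\{\lambda,1\}\{\cosh(Cx)-1\}.
$$
Since $x\le1$ when $\lambda<1$, it follows that $\log(1+\chi^2)\lesssim J^{-1}+\min\{x,x^2,\lambda x^2\}$.

   The block likelihood ratio $F(\sigma,\xi)=d\nu_\theta^{\otimes J}/d\nu_{\theta_0}^{\otimes J}$ therefore has $L^2(\nu_{\theta_0}^{\otimes J})$ norm at most $e^{C_2L}$. The constant $C_2$ does not depend on $C_3$.

4. *Moment cancellation.* For each data configuration, $F$ is a polynomial. By Cauchy's formula, its coefficient of $\sigma^i(\xi-\xi_0)^l$ has $L^2$ norm at most $e^{C_2L}\rho^{-i}\xi_*^{-l}$. Integration against $\mu$ removes all terms with $i\le k$. With $\varepsilon=e^{C_2L}2^{-k}$, this gives
$$
\Big\|\int F(\sigma,\xi_0)\,d\mu\Big\|\le\varepsilon . \tag{9}
$$
If $\xi_0=0$ and $\alpha\le\xi_*/2$, it also gives
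$$
\Big\|\int\{F(\sigma,\alpha)-F(\sigma,-\alpha)\}\,d\mu\Big\|\le3\varepsilon\alpha/\xi_* . \tag{10}
$$

5. *Comparison.* The two mixture laws of one block differ by
$$
\tfrac12\int\big(\nu_{\sigma,-\alpha}^{\otimes J}-\nu_{\sigma,\alpha}^{\otimes J}\big)\,d\mu(\sigma),
$$
and each dominates $\frac12\nu_{\alpha,0}^{\otimes J}$.

   If $\alpha\le\xi_*/2$, then (10) bounds the sum of the block chi-square divergences by $C\varepsilon^2\min\{G,n\alpha^2\}$. If $\alpha>\xi_*/2$, then $G\le400n\alpha^2$. Applying (9) with $\xi_0=\pm\alpha$ bounds the total variation of the products by $G\varepsilon\le C\varepsilon\min\{G,n\alpha^2\}$.

   Since $\min\{G,n\alpha^2\}\le e^L$, a large numerical $C_3$ makes the total variation at most $1/2$ in both cases. Lemma 6 gives $R^c\gtrsim\alpha^2\asymp\rho^2/L^2$. ∎

### C.4 Sparse covariate cells

When cells contain few records, the hard prior must also vary their probabilities.

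**Lemma 10.** For large enough numerical $G_0$, the following holds. Suppose $L\ge1$, $n\le e^{2L}$, $G_0\le G\le d$ and $N/L\le G\le2NL$. Then $R^c\gtrsim G/(NL)$.

*Proof.* Put $\lambda=t/G$, so that $50/L\le\lambda\le200L$. Let

$$
k=\lceil C_4L\rceil,\qquad j=\lceil(12C_1\lambda k)^{1/2}\rceil,\qquad \alpha=\frac{c_1}{16j}.
$$

For large numerical $C_4$ we have $j\le k$. Take $\mu$ from Lemma 7. Then $\lambda z\le k/12$ on its support, and $\alpha^2\asymp G/(NL)$.

In each of $G$ cells, independently draw $z\sim|\mu|$. Under $\Pi_\pm$, set $\xi=\mp\alpha\,\mathrm{sgn}\,\mu(z)$. Use binary proxies, with mark intensity

$$
\lambda\big(1-\zeta\omega/16+\alpha s\omega+\xi\zeta y\iota\big)+\lambda z\big(1+\zeta\omega/16\big). \tag{11}
$$

After normalization, this is the active law with parameters $((z-1)/16,\ \xi,\ \alpha)/(1+z)$. They are admissible because $|z-1|\ge16\alpha$. By Lemma 2,

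$$
\pm\tau=\frac{8\alpha}Q\cdot\frac1G\sum_{b\le G}\frac{\alpha\,\mathrm{sgn}\,\mu(z_b)}{z_b-1},\qquad Q=\frac1G\sum_{b\le G}(1+z_b).
$$

The summands in the first average are bounded by $1/16$ in absolute value and have mean at least $c_1^2/16$. Also $Q\ge1$ and $EQ\le1+C_1$. Chebyshev's and Markov's inequalities give $\pm\tau\gtrsim\alpha$ with probability at least $7/8$.

By (11), the data in a cell are a superposition of two Poisson processes. The difference of the two mixture laws is therefore a convolution of two signed measures.

- The first is the difference between the first process at $\xi=\alpha$ and at $\xi=-\alpha$. These agree unless an outcome is revealed, so its variation norm is at most $2\lambda p$.
- The second is the $\mu$-integral of the law of the second process. Its marks do not depend on $z$. Expanding in powers of $z$ bounds its variation norm by
$$
\sum_{i\ge0}\Big|\int e^{-\lambda z}\frac{(\lambda z)^i}{i!}\,d\mu\Big|\le\sum_{l>k}\frac{(k/6)^l}{l!}\le2^{-k}.
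$$

The total variation over all cells is thus at most $G\lambda p2^{-k}=100n2^{-k}$. This is at most $1/2$ for large $C_4$. Apply Lemma 6. ∎

## D Proofs of the main results

**Proof of Theorem 1.** Proposition 1 gives the upper bound, and Lemma 8 gives the additional lower bound. It remains to show that

$$
R^c\gtrsim\min\{1,\sqrt{\varphi_Z\varphi_W}\}/\ell^2 .
$$

Let $k_-\le k_+$ be the proxy alphabet sizes. Randomize the larger proxy, and set

$$
G=d\lfloor k_-/2\rfloor,\qquad J=\Big\lfloor\frac{\lfloor k_+/2\rfloor}{\lfloor k_-/2\rfloor}\Big\rfloor .
$$

Then $G\asymp D_-$ and $GJ\asymp D_+$. If $G<G_0$, then $\varphi_-\lesssim1/N$, and Lemma 8 suffices.

Otherwise $\lambda\asymp N/D_+$, so

$$
J\min\{\lambda^2,\lambda^3\}\asymp\frac1{(D_-/N)\varphi_+}\lesssim\frac1{\min\{1,\varphi_Z\varphi_W\}}.
$$

Take $\rho^2=c\min\{1,\sqrt{\varphi_Z\varphi_W}\}$ with a small numerical $c$, and $L=\ell$. Since $\rho^2\le r$ and $G\le D_-$, both conditions of Lemma 9 hold. That lemma gives the claim. ∎

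**Proof of Theorem 2.** Proposition 2 gives the upper bound. Put $u=d/N$ and $L=\log(e+nu)$. By Lemma 8, it suffices to show that $R^c\gtrsim\min\{1,u/L\}$. If $d<G_0$ or $N<G_0$, this already follows from $R^c\gtrsim1/n$.

If $uL\le1$, apply Lemma 9 with $G=d$, $J=1$ and $\rho^2=uL/200$. Its conditions hold because $\lambda\rho^2\le L$ and $n\rho^2/L^2\le nu\le e^L$. It gives $R^c\gtrsim u/L$.

If $uL>1$, then $n<nuL\le e^{2L}$. Apply Lemma 10 with $G=\min\{d,\lceil NL\rceil\}$. ∎

**Proof of Theorem 3.** Theorem 1 gives

$$
\frac{nr}{\log^2(e+nr)}\lesssim nR^c\le nR\lesssim nr .
$$

So either risk is $O(1/n)$ exactly when $nr$ is bounded. As $n\to\infty$, this means that $\varphi_Z=O(1/n)$ and $\varphi_Z\varphi_W=O(n^{-2})$. The first condition forces $\varphi_Z\asymp D_Z/N$. Substituting the two terms of $\varphi_W$ then gives part 1.

For part 2, put $u=d/N$. By Theorem 2, consistency is equivalent to $u/\log(e+nu)\to0$. For $u\le1$, both this ratio and $u/\log(e+n)$ are at most $1/\log(e+n)$. For $u>1$,

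$$
\frac12\min\Big\{1,\frac u{\log(e+n)}\Big\}\le\frac u{\log(e+nu)}\le\frac u{\log(e+n)} .
$$

The criterion is therefore $u=o(\log n)$. ∎
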